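# Crowd Vetting without Random Walks: Near-Optimal Worst-Case Detection Time on Jointly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile robots can identify malicious teammates by combining noisy trust observations. Existing guarantees need a fixed network or random-walk motion, so that pairs of robots meet many times. We remove this requirement. Suppose that at most $n$ of $N$ robots are legitimate, that contacts are symmetric, and that each contact yields a trust observation with bias at least $\varepsilon$. The legitimate robots may follow any unknown schedule, fixed in advance, whose contacts connect them within every round of $B$ time-steps. We give an algorithm with which all of them classify the whole team correctly in $\tilde O(n+1/\varepsilon^2)$ rounds, with probability at least $1-\delta$. Here $\tilde O$ hides powers of $\log(NB/(\varepsilon\delta))$. Malicious robots may be a majority, may see the entire past, and may move and lie adaptively, but they cannot impersonate others in a direct contact. No cryptography is used. A matching lower bound shows that the time is worst-case optimal up to the logarithmic factors. By comparison, pairwise vetting with transitive trust can need order $n^2/\varepsilon^2$ rounds. The result is information-theoretic: the robots know the parameters, messages have exponential size, and local computation is unrestricted.

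## I. Introduction

A robot team that patrols, explores or maps an environment depends on information from its members, and a few malicious members can spoil that information. Physical measurements offer a defense. Wireless signals, for example, give a robot a noisy *trust observation* of each neighbor [3]. Such observations allow consensus even when most robots are malicious [4]. If an observation has bias $\varepsilon$, however, a robot needs about $1/\varepsilon^2$ of them to judge one neighbor.

Sharing opinions shortens this process. The Crowd Vetting algorithm [2] lets the robots of a static network correct one another by voting. Akgün et al. [5] propagate opinions through a fixed directed graph, and Aydın et al. [6] treat intermittent attacks on a fixed graph. For mobile teams, Cavorsi, Mallmann-Trenn, Saldaña and Gil [1] introduced Dynamic Crowd Vetting (DCV). They identify the main difficulty of dynamic networks: different pairs collect different numbers of observations, so opinions have uneven reliability. They overcome it for independent random walks by waiting until each legitimate robot has met most of the others order $1/\varepsilon^2$ times.

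Robots whose motion is dictated by a task need not behave this way. The usual assumption in multi-agent control and distributed computing is only that the contacts within each time window form a connected graph [7], [8]. Two halves of the team may then be joined by a single contact per window, with different endpoints every time. The evidence must be pooled through relays that have not yet been vetted themselves. Reliable relaying in dynamic networks is understood when the number of Byzantine nodes is small compared with a dynamic cut [9], but here a single robot can be a cut. Learning with a dishonest majority is possible when reports reach a bulletin board or a central party [10], [11], and we have neither.

The main contribution of this paper is to determine the worst-case detection time in this general setting, up to logarithmic factors. We assume symmetric contacts, legitimate motion fixed in advance, and unrestricted messages and computation. Our algorithm, *List Crowd Vetting* (LCV), takes $\tilde O(n+1/\varepsilon^2)$ rounds for at most $n$ legitimate robots (Theorem 2). Every algorithm needs $\Omega(n+1/\varepsilon^2)$ rounds already on a path that never changes (Theorem 3). Thus the worst dynamic network is only polylogarithmically harder than a static one. If the contacts of each round contain $\lambda$ edge-disjoint spanning trees, the second term improves to $1/(\lambda\varepsilon^2)$. In the random-walk model of [1], this improves the time bound by a factor of $\min\{n,1/\varepsilon^2\}$, up to logarithms.

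LCV does not vote on individual robots. Each robot keeps a list of candidates for the whole legitimate set, and each phase roughly halves the logarithm of the list size. The proof has two main parts. The first shows that a sparse random sample of the contacts suffices to discover all legitimate robots, even though reports may pass only through robots already discovered. This is a temporal version of Karger's cut-counting and sampling arguments [12]. The second shows that few candidates can survive, whatever the adversary sends. It draws on sample compression [13], lazy multiplicative weights [14], and the symmetry between the truth and a posterior sample [15].

## II. Problem Formulation

A team $\mathcal R=\{1,\dots,N\}$, $N\ge2$, consists of an unknown set $\mathcal L$ of legitimate robots, with $|\mathcal L|\le n\le N$, and the set $\mathcal M=\mathcal R\setminus\mathcal L$ of malicious robots. At each time-step $s$, some unordered pairs of robots are in *contact*. Two robots in contact learn each other's identity, observe each other, and exchange messages. Information travels one hop per time-step. In [1], contact means occupying the same site, whereas we allow any pattern.

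### A. Background

*1) Trust observations.* A legitimate robot $j$ in contact with $k$ at time-step $s$ obtains a value $\alpha_{j,k}(s)\in[0,1]$. Given the history and the contacts of step $s$, the values of that step are independent. Their conditional means $\mu_{j,k}(s)$ satisfy
$$\mu_{j,k}(s)\ge \tfrac12+\varepsilon\quad(k\in\mathcal L),\qquad \mu_{j,k}(s)\le \tfrac12-\varepsilon\quad(k\in\mathcal M),\tag{1}$$
where $\varepsilon\in(0,1/2]$. The distributions may otherwise depend on the pair, the time and the history.

*2) The adversary.* One adversary controls $\mathcal M$. Before each time-step it chooses all contacts that involve malicious robots, knowing all earlier observations and messages. It then sees the new observations and sends arbitrary messages, possibly different ones to different neighbors. It can fabricate anything that it claims to relay. It cannot alter a direct exchange between legitimate robots or assume a legitimate identity in a contact.

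*3) Jointly connected networks.* Time is divided into *rounds* of $B$ time-steps. Let $G_t$ be the multigraph on $\mathcal L$ with one edge for each contact between legitimate robots in round $t$. We assume that every $G_t$ contains $\lambda$ edge-disjoint spanning trees, where $1\le\lambda\le BN$. The case $\lambda=1$ is ordinary joint connectivity. The contacts among legitimate robots are fixed before the protocol starts. The adversary may know them, but the legitimate robots do not. Independent random motion is covered by conditioning on the trajectories.

### B. Problem Statement

**Problem 1.** Given $N,n,B,\lambda,\varepsilon$ and $\delta\in(0,1)$, find the least number of rounds after which, with probability at least $1-\delta$, every legitimate robot outputs exactly $\mathcal L$. The guarantee must hold for every network and adversary allowed by Section II-A.

Outputting $\mathcal L$ is the same as outputting the correct trust vector of [1].

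## III. Algorithms

We first describe whose reports can reach a robot when only a given set of relays is used.

**Definition 1 (Cone and relay depth).** Consider consecutive rounds numbered $1,\dots,K$, and let $i\in A\subseteq\mathcal L$. The *cone* of $i$ in $A$ is defined by $C_K(A)=\{i\}$ and
$$C_{t-1}(A)=C_t(A)\cup\{k\in A: k\text{ has a neighbor in }C_t(A)\text{ in }G_t\}.$$
Round $t$ is *stalled* for $A$ if $C_{t-1}(A)=C_t(A)$. The *relay depth* is the largest number of rounds that are not stalled, over all $i$, $A$ and sequences of consecutive rounds.

Let $D\le N$ be a known upper bound on the relay depth. The choice $D=n$ is always valid.

### A. Pairwise Protocol

As a baseline, we combine the Individual Protocol of [1] with transitive trust. Let $n_\alpha=\lceil\ln(N^2/\delta)/(2\varepsilon^2)\rceil$.

> **Algorithm 1: Pairwise Protocol for robot $i$**
> 1. Initially trust only $i$.
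> 2. On making the $n_\alpha$-th observation of robot $k$, trust $k$ if these observations average at least $1/2$.
> 3. On meeting a trusted robot, trust every robot that it trusts.

### B. List Crowd Vetting Algorithm

Choose $\rho\in[2,N]$. The reader may take $\rho=2$. Set
$$\Lambda=\Big\lceil200\ln\frac{NB}{\varepsilon\delta}\Big\rceil,\qquad m=2^\Lambda,\qquad \gamma=\frac1{12\Lambda^2},\qquad \eta=\frac\varepsilon\Lambda,$$
$$q=\frac{\varepsilon^2}{10^4\rho\Lambda^8},\qquad \kappa=\Big\lceil\frac{\Lambda}{q\lambda}\Big\rceil,\qquad K=D+\kappa\Lambda,\qquad P=\lceil\log_\rho N\rceil .$$
The constants are not optimized. We have $K\le2\cdot10^4N\Lambda^{10}/\varepsilon^2$, and $2^{\Lambda/2}$ exceeds both $2\cdot 10^9\Lambda^{10}$ and $(NB/(\varepsilon\delta))^4$. Hence
$$e^\Lambda\ge m\ge10^5KBN^3/\delta.\tag{2}$$
The algorithm runs for $P+1$ *phases* of $K$ rounds each.

*1) Tables.* A *slot* is a triple $o=(s,j,k)$, where $s$ is a time-step of the current phase, $j$ is the observer, and $k\ne j$ is the subject. Let $\Omega$ be the set of slots, in a fixed order. By (2), $|\Omega|<m$. A legitimate observer's *record* for a slot is $\alpha_{j,k}(s)$ if the contact took place and $\bot$ otherwise.

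For every set $A\ni j$, robot $j$ keeps a table $\mathrm{Tab}_j^A$, which is a partial map from $\Omega$ to $[0,1]\cup\{\bot\}$. All tables are emptied when a phase starts. During a round, $j$ sends each contact its tables as they stood at the start of that round. At the end of the round, $j$ enters its own new records in every table. It also copies into $\mathrm{Tab}_j^A$ any missing entries from the tables $\mathrm{Tab}_k^A$ received from robots $k\in A$. Conflicts are resolved by a fixed rule, and malformed messages are ignored.

If $i\in A\subseteq\mathcal L$, no malicious robot ever writes to a table indexed by $A$ that reaches $i$ in this way. By induction on the rounds, at the end of the phase
$$\mathrm{Tab}_i^A\text{ holds exactly the true records of the slots }(s,j,k)\text{ with }s\text{ in round }t\text{ and }j\in C_t(A).\tag{3}$$
We assume nothing about the other tables.

*2) Exploring a candidate.* Fix a robot $i$. A *candidate* is a set $S\subseteq\mathcal R$ containing $i$. Given a set $X\subseteq\Omega$ of *marked* slots, the *exploration* of $S$ is the following local computation on the end-of-phase tables. Start with $A_0=\{i\}$, and for $r=1,\dots,m$ do the following.

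- Read the first unread slot $o_r$ that has an entry in $\mathrm{Tab}_i^{A_{r-1}}$, and let $k_r$ be its subject. If the entry is a number $\alpha$, put $c_r=1$ and $y_r=\alpha-\frac12$. If it is $\bot$, put $c_r=y_r=0$. If there is no such slot, the step is *idle*, with $c_r=y_r=0$ and $k_r=i$.
- Put $\sigma_r=\mathbf 1[k_r\in S]$. If $c_r=1$ and $o_r\in X$, the step is a *query* with answer $\sigma_r$. After a query with answer $1$, put $A_r=A_{r-1}\cup\{k_r\}$. In every other case put $A_r=A_{r-1}$.

Step $m$ is always idle, so every slot of $\mathrm{Tab}_i^{A_m}$ gets read. From now on, $X$ contains each slot independently with probability $q$. A candidate $S$ passes the **reach test** if
$$\mathbb P_X[A_m=S]\ge1-1/N.\tag{4}$$

*3) Comparing a candidate with forecasts.* The second test asks whether the data favor $S$ over every briefly described forecast by about the margin that $S$ predicts.

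Let $\mathcal H$ be the list of candidates held at the start of the phase. For $v\in\mathbb Z^N$, let $Q_v$ be the distribution on $\mathcal H$ with
$$Q_v(S')\propto\exp\Big(4\gamma\sum_{k\in S'}v_k\Big),$$
and let $g_v(k)=Q_v(\{S':k\in S'\})$. A *forecast* is a sequence $z=(z_1,\dots,z_m)$ in $\mathbb Z^N$. Its length is $|z|=\sum_r\|z_r-z_{r-1}\|_1$, where $z_0=0$. For each level $a=0,\dots,\Lambda$, define
$$\theta_a=(2(\Lambda-a)+1)\gamma\le\frac1{4\Lambda},\qquad \psi_a(x)=\min\Big\{1,\frac{(x-\theta_a)_+}{1-2\theta_a}\Big\}.$$
Along the exploration of $S$, the forecast has errors $e_r=c_r\,\psi_a(|\sigma_r-g_{z_r}(k_r)|)$. Given *strengths* $\nu:\Omega\to[\varepsilon,\frac12]$, the predicted and observed margins are
$$M(z,a)=\sum_{r:\,c_r=1}e_r\,\nu(o_r),\qquad \widehat M(z,a)=\sum_re_r(2\sigma_r-1)y_r .$$
Since $\psi_a(1-x)=1-\psi_a(x)$, we also have
$$\widehat M(z,a)=\sum_r\big(\sigma_r-\psi_a(g_{z_r}(k_r))\big)y_r.\tag{5}$$
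A candidate $S$ passes the **calibration test** if there is a $\nu$, not depending on $X$, such that
$$\mathbb E_X\sum_{a=0}^\Lambda\sum_z\exp\Big(\eta\,|\widehat M(z,a)-M(z,a)|-\frac{\eta\,M(z,a)}{8\Lambda}-2\Lambda|z|\Big)\le e^{2\Lambda}.\tag{6}$$
Both tests average over $X$, so the algorithm is deterministic.

> **Algorithm 2: LCV for robot $i$**
> 1. Let $\mathcal H$ be the list of all candidates.
> 2. In each of the first $P$ phases, build the tables. Then keep in $\mathcal H$ only the candidates that pass both tests.
> 3. In the last phase, build the tables. For $S,S'\in\mathcal H$, let $V(S,S')$ be the sum of $\alpha-\frac12$ over the numerical entries $\alpha$ of $\mathrm{Tab}_i^{S\cap S'}$ whose subject lies in $S\setminus S'$.
> 4. *Accept* $S\in\mathcal H$ if $V(S,S')\ge\Lambda/\varepsilon$ for every $S'\in\mathcal H$ with $S\not\subseteq S'$. Output the union of the accepted candidates.

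## IV. Analysis

We analyze the two algorithms in turn and then prove a lower bound for all algorithms. Two auxiliary lemmas are proved in the Appendix.

### A. Pairwise Protocol

**Theorem 1.** *Under the assumptions of Section II-A, with probability at least $1-\delta$, Algorithm 1 gives every legitimate robot the trusted set $\mathcal L$ within $n+n^2n_\alpha/2$ rounds. For even $n$, there is a network with $B=3$ and $\lambda=1$ on which it needs more than $(n_\alpha-1)n^2/4$ rounds.*

*Proof.* By Lemma 3 with weights $\pm4\varepsilon$, each direct decision is wrong with probability at most $e^{-2\varepsilon^2n_\alpha}\le\delta/N^2$. Suppose that none is wrong. Then no malicious robot is ever trusted. At most $n^2n_\alpha/2$ rounds contain one of the first $n_\alpha$ contacts of a legitimate pair. In every other round, all edges of the connected graph $G_t$ join robots that trust each other. In such a round, for each $k\in\mathcal L$, the set of legitimate robots that trust $k$ grows unless it is already $\mathcal L$. This proves the upper bound.

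For the lower bound, let $h=n/2$ and arrange $\mathcal L$ in two paths $u_0,\dots,u_{h-1}$ and $v_0,\dots,v_{h-1}$. Each round uses one time-step for the odd path edges, one for the even path edges, and one for a *moving bridge*. In round $xh+y+1$, where $0\le y<h$, the bridge joins $u_y$ to $v_{(x+y)\bmod h}$. Each crossing pair meets once every $h^2$ rounds, so no trust crosses during the first $(n_\alpha-1)h^2$ rounds. ∎

### B. List Crowd Vetting Algorithm

**Theorem 2.** *Under the assumptions of Section II-A, let the relay depth be at most $D$. With probability at least $1-\delta$, every legitimate robot running LCV outputs $\mathcal L$. The number of rounds is*
$$(P+1)K=O\Big(\frac{\log N}{\log\rho}\Big(D+\Lambda+\frac{\rho\Lambda^{10}}{\lambda\varepsilon^2}\Big)\Big).$$
*In particular, $D=n$ and $\rho=2$ give $\tilde O(n+1/(\lambda\varepsilon^2))$ rounds.*

Let $E$ be the event that the following hold for every legitimate robot $i$.

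1. In each of the first $P$ phases, $\mathcal L$ passes the reach test.
2. In each of the first $P$ phases that starts with $\mathcal L$ on the list, $\mathcal L$ passes the calibration test.
3. In the last phase, if $\mathcal L\in\mathcal H$, then $V(\mathcal L,S)\ge\Lambda/\varepsilon$ for all $S\in\mathcal H$ with $\mathcal L\not\subseteq S$, and $V(S,\mathcal L)<\Lambda/\varepsilon$ for all $S\in\mathcal H$ with $S\not\subseteq\mathcal L$.

Lemma 1 shows that $E$ implies success. Lemma 2 shows that the lists always shrink. Proposition 1 then bounds the probability of $E$.

**Lemma 1.** *If $E$ holds, every legitimate robot outputs $\mathcal L$.*

*Proof.* By Properties 1 and 2, $\mathcal L$ stays on the list. By Property 3, it is accepted, and every accepted candidate is a subset of it. ∎

**Lemma 2.** *Fix a robot $i$, a nonempty list $\mathcal H$, and arbitrary tables. If the set $\mathcal S\subseteq\mathcal H$ of candidates that pass both tests is nonempty, then*
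$$\ln|\mathcal S|\le\frac{\ln|\mathcal H|}{\rho}+4 .$$

The idea is to describe a surviving candidate by the few queries whose answers are guessed wrongly. A standard online mistake bound does not apply, because the exploration reads slots out of chronological order, and the adversary may have chosen an entry after seeing the noise in entries that are read later. We instead start with a forecast that sees the end of the exploration, and halve its look-ahead repeatedly.

*Proof.* Write $H=\ln|\mathcal H|$. Draw $S$ uniformly from $\mathcal S$, and draw $X$ independently. For each value of $S$, use strengths $\nu$ that satisfy (6). The tables remain fixed throughout.

*Step 1: Tracking the posterior.* Let $\mathcal F_r$ be generated by the marks of the slots read before step $r$ and the answers to the queries before step $r$. Include $S$ itself in $\mathcal F_m$. The quantities $o_r,k_r,c_r,y_r$ are $\mathcal F_r$-measurable. Put $p_r(k)=\mathbb P[k\in S\mid\mathcal F_r]$. Lemma 4 gives a random forecast $\zeta$ such that each $\zeta_r$ is $\mathcal F_r$-measurable and
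$$|g_{\zeta_r}(k)-p_r(k)|\le\gamma\ \text{ for all }r,k,\qquad \mathbb E|\zeta|\le\frac H{2\gamma^2}=72\Lambda^4H.\tag{7}$$

*Step 2: Using calibration.* Let $z$ be a random forecast with any dependence on $(S,X)$. Its exponent in (6) is at most the logarithm of the whole double sum. By Jensen's inequality, that logarithm has expectation at most $2\Lambda$. Consequently, whenever $\mathbb E|z|\le3\,\mathbb E|\zeta|$,
$$\big|\mathbb E\widehat M(z,a)-\mathbb EM(z,a)\big|\le\frac{\mathbb EM(z,a)}{8\Lambda}+\Delta,\tag{8}$$
where
$$\Delta=\frac{2\Lambda(3\,\mathbb E|\zeta|+1)}\eta\le\frac{432\Lambda^6(H+1)}\varepsilon .$$

*Step 3: Removing the look-ahead.* Let $\lceil r\rceil_a$ be the least multiple of $2^a$ that is at least $r$. Define the forecast $z^a_r=\zeta_{\lceil r\rceil_a}$, and put $M_a=\mathbb EM(z^a,a)$. The triangle inequality gives $|z^a|\le|\zeta|$. Since $p_m(k)=\mathbf 1[k\in S]$ and $\theta_\Lambda=\gamma$, (7) gives $M_\Lambda=0$. We claim that
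$$M_a\le(1+1/\Lambda)(M_{a+1}+2\Delta)\qquad(0\le a<\Lambda).\tag{9}$$

Fix $a$. For each odd multiple $u<m$ of $2^a$, draw a replica of $(S,X)$ from its conditional law given $\mathcal F_u$, conditionally independently of $(S,X)$. Let $\tilde\zeta^u$ and $\tilde p^u$ be the replica's values of $\zeta_{u+2^a}$ and $p_{u+2^a}$. For even multiples $u$ of $2^a$, put $\tilde\zeta^u=\zeta_u$ and $\tilde p^u=p_u$. Define $\tilde z_r=\tilde\zeta^u$ with $u=\lceil r\rceil_a$. We evaluate this forecast along the original exploration, and put $\widetilde M=\mathbb EM(\tilde z,a+1)$.

First, $\tilde z$ is short. We have
$$|\tilde z|\le|z^a|+2\sum_u\|\tilde\zeta^u-\zeta_u\|_1 .$$
For an odd multiple $u$, the vector $\tilde\zeta^u-\zeta_u$ has the same law as $\zeta_{u+2^a}-\zeta_u$. Hence $\mathbb E|\tilde z|\le3\,\mathbb E|\zeta|$.

Second, the data cannot distinguish $\tilde z$ from $z^{a+1}$ in expectation. With $u=\lceil r\rceil_a$, the pair $(k_r,y_r)$ is $\mathcal F_u$-measurable, and $\tilde z_r$ and $z_r^{a+1}$ have the same conditional law given $\mathcal F_u$. By (5),
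$$\mathbb E\widehat M(\tilde z,a+1)=\mathbb E\widehat M(z^{a+1},a+1).$$
Applying (8) to both forecasts yields
$$\Big(1-\frac1{8\Lambda}\Big)\widetilde M\le\Big(1+\frac1{8\Lambda}\Big)M_{a+1}+2\Delta.\tag{10}$$

Third, averaging over the replica bounds the error of $z^a$. Let $\mathbb E'$ denote expectation given $(S,X)$. Put $x=|\sigma_r-p_u(k_r)|$ and $\tilde x=|\sigma_r-\tilde p^u(k_r)|$. Posterior probabilities form a martingale and $\sigma_r\in\{0,1\}$, so $\mathbb E'\tilde x=x$. Using (7), the identity $\theta_a=\theta_{a+1}+2\gamma$, and convexity, we obtain
$$\begin{aligned}(1-2\theta_a)\,\psi_a(|\sigma_r-g_{\zeta_u}(k_r)|)&\le(x-\gamma-\theta_{a+1})_+\\&\le\mathbb E'(\tilde x-\gamma-\theta_{a+1})_+\\&\le\mathbb E'\,\psi_{a+1}(|\sigma_r-g_{\tilde z_r}(k_r)|).\end{aligned}$$
The last line uses (7) for the replica, together with $\psi_{a+1}(w)\ge(w-\theta_{a+1})_+$ on $[0,1]$. Multiply by $\nu(o_r)$, sum over the steps with $c_r=1$, and take expectations. This gives $(1-\frac1{2\Lambda})M_a\le\widetilde M$. Together with (10) it proves (9), because
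$$1+\tfrac1{8\Lambda}\le\big(1+\tfrac1\Lambda\big)\big(1-\tfrac1{8\Lambda}\big)\big(1-\tfrac1{2\Lambda}\big)\qquad\text{for }\Lambda\ge3 .$$
Iterating (9) from $M_\Lambda=0$ gives $M_0\le2e\Lambda\Delta\le6\Lambda\Delta$.

*Step 4: Counting the survivors.* At step $r$, guess that $\sigma_r=\mathbf 1[p_r(k_r)>\frac12]$. Call the step a *mistake* if $c_r=1$ and the guess is wrong. At a mistake, the forecast $z^0=\zeta$ has level-$0$ error $e_r\ge\frac12-\gamma-\theta_0\ge\frac13$. Since $\nu\ge\varepsilon$, the expected number of mistakes is at most
$$3M_0/\varepsilon\le10^4\Lambda^7(H+1)/\varepsilon^2 .$$

Let $J$ be the set of mistakes that are queries. Given $S$ and $\mathcal F_r$, the mark of $o_r$ has not been examined, so $o_r$ is marked with probability $q$. Therefore $\mathbb E|J|\le(H+1)/(\rho\Lambda)$.

Write $\operatorname{Ent}$ for entropy in nats. Comparing the law of $J$ with the distribution $J\mapsto m^{-|J|}(1+1/m)^{-m}$ on subsets of $\{1,\dots,m\}$ gives
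$$\operatorname{Ent}(J)\le\mathbb E|J|\ln m+1\le(H+1)/\rho+1 .$$
From $X$ and $J$ we can replay the exploration: the earlier answers determine each guess, and $J$ says which guesses to reverse at queries. Thus $(X,J)$ determines $A_m$. By (4) and Fano's inequality, $\operatorname{Ent}(S\mid A_m)\le\ln2+\frac1N\ln2^N\le2$. Hence
$$\ln|\mathcal S|=\operatorname{Ent}(S\mid X)\le\operatorname{Ent}(J)+\operatorname{Ent}(S\mid A_m)\le H/\rho+4 .\qquad∎$$

**Proposition 1.** *Under the assumptions of Theorem 2, $\mathbb P[E]\ge1-\delta$.*

*Proof.* Fix $i\in\mathcal L$ and a phase, and condition on the history before that phase.

*Property 1.* We show that this property always holds. Fix $\lambda$ edge-disjoint spanning trees in each $G_t$. For $i\in C\subsetneq\mathcal L$, let $\partial_tC$ be the set of slots $(s,j,k)$ that correspond to edges of these trees with $j\in C$ and $k\in\mathcal L\setminus C$. Then $\lambda\le|\partial_tC|\le\lambda N$. Define
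$$Z(t,C)=\bigcup\big\{\partial_{t'}C_{t'}(C): t'\ge t,\ t'\text{ stalled for }C\big\}.$$
This set does not depend on $X$. Call the pair $(t,C)$ *heavy* if $|Z(t,C)|\ge\kappa|\partial_tC|$.

Suppose that the exploration of $\mathcal L$ ends at $A=A_m\ne\mathcal L$. We find a heavy pair whose set $Z$ has no marked slot. Let $t_1<\dots<t_h$ be the rounds stalled for $A$, so that $h\ge K-D=\kappa\Lambda$. By (3), each slot of $\partial_{t_u}C_{t_u}(A)$ appears in $\mathrm{Tab}_i^A$ and has been read. Its subject is legitimate, and lies outside $A$ because the round is stalled. The slot is therefore unmarked.

Let $b_u=|\partial_{t_u}C_{t_u}(A)|$ and $\Sigma_u=b_u+\dots+b_h$. Some $u$ satisfies $\Sigma_u\ge\kappa b_u$. Otherwise $\Sigma_{u+1}<(1-1/\kappa)\Sigma_u$ for all $u<h$, and (2) gives the contradiction
$$\lambda\le\Sigma_h\le\Sigma_1e^{-(h-1)/\kappa}<\kappa\lambda Ne^{1-\Lambda}\le\lambda .$$
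For such a $u$, put $t=t_u$ and $C=C_t(A)=C_{t-1}(A)$. For every $t'\ge t-1$ we have $C_{t'}(A)\subseteq C\subseteq A$, so backward induction gives $C_{t'}(C)=C_{t'}(A)$. Hence $Z(t,C)$ consists of the $\Sigma_u$ unmarked slots of the rounds $t_u,\dots,t_h$, and $(t,C)$ is heavy.

It remains to take a union bound over heavy pairs. Given $(t,C)$, let $\beta\ge1$ be the least number of edges that $C$ cuts in any one of the $\lambda$ trees of round $t$. That tree and its $\beta$ cut edges determine $C$, since $i\in C$. So at most $K\lambda N^\beta$ pairs have a given $\beta$. A heavy pair has $|Z(t,C)|\ge\kappa\lambda\beta$. Since $q\kappa\lambda\ge\Lambda$, (2) gives
$$\mathbb P_X[A_m\ne\mathcal L]\le K\lambda\sum_{\beta\ge1}N^\beta e^{-\Lambda\beta}\le2K\lambda Ne^{-\Lambda}\le\frac1N .$$

*Property 2.* Take $\nu(s,j,k)=|\mu_{j,k}(s)-\frac12|$ on contacts with a legitimate observer, and $\nu=\varepsilon$ on all other slots. Fix $X$, $z$ and $a$.

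In the exploration of $\mathcal L$, every $A_r$ is a subset of $\mathcal L$. By (3), the slots available at each step depend only on $A_{r-1}$ and the contacts among legitimate robots. The sets $A_r$ also grow only through those contacts. Thus the order in which slots are read is determined before the phase starts, whatever the adversary does. So is the weight $w(o_r)=\psi_a(|\sigma_r-g_{z_r}(k_r)|)$ of each slot. Unread slots get weight $0$. By (1),
$$\widehat M-M=\sum_{\text{contacts }(s,j,k)}\pm\,w(s,j,k)\big(\alpha_{j,k}(s)-\mu_{j,k}(s)\big),$$
where the sign is positive exactly when $k\in\mathcal L$. Lemma 3 gives
$$\mathbb E\exp\Big(\pm\eta(\widehat M-M)-\frac{\eta^2}8\sum_re_r^2\Big)\le1 .$$
We have $\sum_re_r^2\le M/\varepsilon$ and $\eta/\varepsilon=1/\Lambda$. Hence the term $(z,a)$ of (6) has expectation at most $2e^{-2\Lambda|z|}$.

There are at most $(2Nm)^\ell$ forecasts of length $\ell$, and $2Nme^{-2\Lambda}\le\frac12$. The left side of (6) therefore has expectation at most $4(\Lambda+1)$. By Markov's inequality, the test fails with probability at most $4(\Lambda+1)e^{-2\Lambda}\le e^{-\Lambda}$.

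*Property 3.* Initially $\ln|\mathcal H|\le N$. By Lemma 2, a nonempty list in the last phase satisfies $\ln|\mathcal H|\le N\rho^{-P}+8\le9$. This list is fixed before the phase starts.

Suppose that $\mathcal L\not\subseteq S$, and put $A=\mathcal L\cap S$. By (3), $V(\mathcal L,S)$ is a sum over a fixed set of observations of legitimate robots, say $f$ of them. Each round stalled for $A$ contributes at least $\lambda$, so $f\ge\kappa\Lambda\lambda\ge2\Lambda/\varepsilon^2$. Lemma 3 with weights $-2\varepsilon$ gives
$$\mathbb P[V(\mathcal L,S)<\Lambda/\varepsilon]\le\mathbb P[V(\mathcal L,S)<\varepsilon f/2]\le e^{-\varepsilon^2f/2}\le e^{-\Lambda}.$$

Suppose that $S\not\subseteq\mathcal L$. By (3), $V(S,\mathcal L)$ sums true observations of malicious robots, over those slots of a fixed set at which a contact occurs. Lemma 3 with weights $8\varepsilon$, together with (1), gives $\mathbb E\,e^{8\varepsilon V(S,\mathcal L)}\le1$. Thus $\mathbb P[V(S,\mathcal L)\ge\Lambda/\varepsilon]\le e^{-\Lambda}$.

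Summing over robots, phases and final candidates, $E$ fails with probability at most $N(P+2e^9)e^{-\Lambda}$. By (2), this is at most $\delta$. ∎

Lemma 1 and Proposition 1 prove Theorem 2. The bound on the number of rounds follows from $\kappa\Lambda\le\Lambda+10^4\rho\Lambda^{10}/(\lambda\varepsilon^2)$.

### C. Lower Bound

**Theorem 3.** *Let $3\le n\le N$, $\varepsilon\le1/4$ and $\delta\le1/8$, and suppose that $B\ge2\lambda$ or $\lambda=1$. Any algorithm that meets the guarantee of Problem 1 in $T$ rounds has*
$$T\ge\max\Big\{\frac{n-2}2,\ \frac{\ln(1/(4\delta))}{16\lambda\varepsilon^2}\Big\}.$$

*Proof.* Place robots $1,\dots,n$ on a path, and let all other robots be malicious and isolated. If $B\ge2\lambda$, each round activates the odd edges for $\lambda$ time-steps and then the even edges for $\lambda$ time-steps. In the remaining case $B=\lambda=1$, all edges are always active. Observations are Bernoulli with means $\frac12\pm\varepsilon$.

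Consider two instances. In the first, all $n$ path robots are legitimate. In the second, robot $n$ is malicious but runs the algorithm on simulated observations. Both instances are admissible. They differ only in the law of the $\lambda T$ observations of robot $n$ by robot $n-1$, and robot $1$ must tell them apart.

Information moves at most two hops per round, so $2T\ge n-2$. Each differing observation contributes relative entropy $2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2$. By the Bretagnolle–Huber inequality [16], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\delta\ge\frac12e^{-16\varepsilon^2\lambda T}$. ∎

In this parameter range, Theorems 2 and 3 answer Problem 1. The worst-case detection time is
$$\tilde\Theta\Big(n+\frac1{\lambda\varepsilon^2}\Big)\text{ rounds}.$$

**Remark.** Suppose also that $N$, $B$ and $1/\delta$ are polynomial in $n$, and that $1/\varepsilon^2\le n^{1-c}$ for a constant $c>0$. Taking $\rho=n^{c/2}$ makes $P$ constant and $K=O(n)$. The worst-case detection time is then $\Theta(n)$, with no logarithmic loss.

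## V. Examples

LCV is not meant to be run as written, so we illustrate the bounds analytically.

*1) The moving bridge.* Take the network of Theorem 1 with $\varepsilon=n^{-1/4}$, and with $N$ and $1/\delta$ polynomial in $n$. The Pairwise Protocol needs $\Omega(n^{5/2}\log n)$ rounds, while LCV needs $O(n)$. For large $n$, no two robots from opposite halves meet twice before LCV stops. Each robot is observed from the opposite half only $O(1)$ times, with a bias that tends to zero. Nevertheless, with probability at least $1-\delta$, every legitimate robot classifies the entire team correctly.

*2) Random walks.* Consider the model of [1], with $|\mathcal L|=n\ge2$ known and meeting time $T_{\rm meet}\ge1$. Let $\ell=\ln(NT_{\rm meet}/(\varepsilon\delta))$. By Markov's inequality, two legitimate robots meet within a block of $\lceil2T_{\rm meet}\rceil+1$ time-steps with probability at least $1/2$, from any starting sites.

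Let a round consist of $\lceil c\ell\rceil$ blocks, for a sufficiently large absolute constant $c$. Then $\Lambda=O(\ell+\ln c)$, and LCV uses at most $2^\Lambda$ rounds. By a union bound, with probability at least $1-\delta$, every legitimate pair meets in every one of these rounds. A complete graph has $\lfloor n/2\rfloor$ edge-disjoint spanning trees, and the relay depth is then at most $1$. Theorem 2 with $\rho=2$ gives success probability at least $1-2\delta$ after
$$O\Big(T_{\rm meet}\Big(\ell^3+\frac{\ell^{12}}{n\varepsilon^2}\Big)\Big)\text{ time-steps}.$$
The bound for DCV in [1] is of order
$$\varepsilon^{-2}\min\{T_{\rm hit}\log(N/(\delta n)),\ T_{\rm meet}\log(N/\delta)\},$$
where $T_{\rm hit}$ is the hitting time. For lazy walks $T_{\rm meet}=O(T_{\rm hit})$, so the improvement is a factor of $\min\{n,1/\varepsilon^2\}$ up to powers of $\ell$. For constant $\varepsilon$, the DCV bound is smaller by logarithmic factors.

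## VI. Conclusion

Crowd vetting requires neither random motion nor many meetings between the same robots. If the legitimate robots remain jointly connected and their motion is fixed in advance, the worst-case detection time is, up to logarithms, the time to cross the network plus the time to vet one link. This holds for any proportion of adaptive malicious robots. It remains open whether the same time is achievable with polynomial messages and computation, with one-way contacts, or when legitimate motion reacts to the observations.

## Appendix

### A. Auxiliary Claims

Both claims use Hoeffding's lemma [17]: if $Y\in[0,1]$, then $\mathbb E\,e^{w(Y-\mathbb EY)}\le e^{w^2/8}$ for every real $w$.

**Lemma 3.** *Consider the observations made by legitimate robots during a finite time interval. Give each observation $\alpha$, with conditional mean $\mu$, a real weight $w$ that is determined by the earlier history and the contacts of its time-step. Then, conditionally on the history before the interval,*
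$$\mathbb E\exp\Big(\sum w(\alpha-\mu)-\frac18\sum w^2\Big)\le1 .$$

*Proof.* Given the history and the contacts of a time-step, the observations of that step are independent. By Hoeffding's lemma, the factor contributed by that step has conditional expectation at most $1$. Apply this to the time-steps from last to first. ∎

The next lemma adapts the potential argument of [14] to a posterior that changes over time.

**Lemma 4.** *Let $S$ be a random member of $\mathcal H$ on a finite probability space with filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_m$, and let $p_r(k)=\mathbb P[k\in S\mid\mathcal F_r]$. There is a forecast $\zeta$ such that each $\zeta_r$ is $\mathcal F_r$-measurable, $|g_{\zeta_r}(k)-p_r(k)|\le\gamma$ for all $r,k$, and $\mathbb E|\zeta|\le\ln|\mathcal H|/(2\gamma^2)$.*

*Proof.* Put $\zeta_0=0$. To obtain $\zeta_r$, start from $v=\zeta_{r-1}$. While some $k$ has $|p_r(k)-g_v(k)|>\gamma$, take the least such $k$ and add $\xi=\operatorname{sign}(p_r(k)-g_v(k))$ to $v_k$. By Hoeffding's lemma, one update changes $\ln(1/Q_v(S))$ by
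$$-4\gamma\xi\,\mathbf 1[k\in S]+\ln\mathbb E_{S'\sim Q_v}e^{4\gamma\xi\mathbf 1[k\in S']}\le-4\gamma\xi\big(\mathbf 1[k\in S]-g_v(k)\big)+2\gamma^2 .$$
Each update therefore lowers the nonnegative quantity $\mathbb E[\ln(1/Q_v(S))\mid\mathcal F_r]$ by at least $2\gamma^2$. The loop must end, and we let $\zeta_r$ be the final value of $v$.

If $U_r$ updates are made at stage $r$, then
$$\mathbb E\ln\frac1{Q_{\zeta_r}(S)}\le\mathbb E\ln\frac1{Q_{\zeta_{r-1}}(S)}-2\gamma^2\,\mathbb EU_r .$$
Since $Q_0$ is uniform on $\mathcal H$, summing over $r$ gives $\mathbb E|\zeta|\le\sum_r\mathbb EU_r\le\ln|\mathcal H|/(2\gamma^2)$. ∎
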